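# The Exact Number of Continuous Models Needed to Fit Conflicting Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jiang and Chen fit data from hidden, conflicting domains with a set of $K$ models. They prove that $K$ must be at least the conflict rank $R$, the largest number of distinct outputs at one input. We determine how far this bound can be raised when the models are continuous. Suppose that the outputs lie in $\mathbb R^p$ and that the set of outputs varies continuously with the input. In the worst case, zero expected training loss at batch size one then takes exactly
$$p\,(2^{R-1}-1)+1$$
continuous models, for all $R\ge2$ and $p\ge1$. The lower bound holds at every batch size. With fewer models and any fixed Lipschitz constant, the loss is bounded away from zero. On input spaces of covering dimension $q$, the factor $p$ in the underlying covering problem becomes $\min\{p,q+1\}$. For continuous targets on a common support, the exact number is $2^{R-1}$.

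## 1 Introduction

When training data come from hidden contexts, one input can have several correct outputs. The LEAF framework of Zhang, Jiang and Chen (2021) trains $K$ models and gives each batch to the model that fits it best. Their learnability theorem says that $K$ must be at least the conflict rank $R$. They suggest choosing the least $K$ that gives a low training error, and they leave a principled choice of $K$ open.

Their proof counts outputs at a single input. For arbitrary measurable models and batches of size one, this count is sharp, because the $k$-th model can return the $k$-th output in lexicographic order. The regressors used in LEAF, however, are neural networks and hence continuous. How many *continuous* models does conflict rank $R$ require?

The answer is exponential in $R$. Consider an input with two outputs. At nearby inputs either output may split into $R-1$ branches, and the conflict rank stays $R$ provided that the two never split at once. A continuous model cannot jump from one output to the other, so each output must hold enough models for its own splitting. If the two outputs can also exchange places in $\mathbb R^p$, another $p-1$ models are needed. This gives the recursion $K_R\ge 2K_{R-1}+p-1$. Most of our work goes into showing that there is no further obstruction.

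We make three contributions.

- We show that, when the output set varies continuously, the worst-case number of continuous models needed for zero loss at batch size one is exactly $p(2^{R-1}-1)+1$. The upper bound is attained by Lipschitz functions of the output set.
- We determine exactly how the corresponding covering number depends on the dimension of the input space.
- For continuous targets on a common support, we show that the number is exactly $2^{R-1}$. We also give an explicit loss bound for fewer Lipschitz models.

### 1.1 Related work

At batch size one, the LEAF objective is the winner-takes-all loss of multiple choice learning (Guzmán-Rivera et al., 2012). Zhang, Hare and Prügel-Bennett (2020) observed that listing a planar set of $R$ points with $R$ outputs forces discontinuities. Dym et al. (2024) prove general obstructions to continuous canonicalization.

In topology, the difficulty of ordering $R$ distinct points is measured by the Schwarz genus of their configuration space (Smale, 1987; Vassiliev, 1988). This genus was recently computed in all cases (arXiv:2612.29248) and is at most $(p-1)(R-1)+1$. Martinez-Figueroa (2021) studies covers of a free $G$-space by sets that meet each orbit at most once. This is our covering problem for branches that never meet, and the bounds there are linear in $|G|$ in each fixed dimension. For $R=2$, our value $p+1$ is essentially the Lusternik–Schnirelmann–Borsuk theorem.

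These works fix the number of points. Conflict rank only bounds the number of *distinct* outputs, so branches may merge in one place and split in another. To our knowledge, the exact number of models in this setting was not known.

Our proofs use several earlier ideas. Le Roux and Pauly (2015) prove an exponential lower bound for algorithms that list candidate zeros of a real function. Their adversary repeatedly refines a region that received too few candidates, and our doubling step is of the same kind. Lemma A.2 adapts the connectivity theorem of Babson and Kozlov (2006) for complexes of graph colorings. The induction over clusters in Lemma A.3 is modeled on the compactification of configuration spaces by Fulton and MacPherson (1994).

## 2 Problem formulation

**Notation.** Write $[k]=\{1,\dots,k\}$. We use $|y|$ for the maximum norm, $\|y\|$ for the Euclidean norm, and $\mathbb S^{g-1}$ for the Euclidean unit sphere of $\mathbb R^g\subseteq\mathbb R^p$. Let $\mathcal F_R(\mathbb R^p)$ be the space of nonempty subsets of $\mathbb R^p$ with at most $R$ points, with the Hausdorff metric $d_H$. Throughout, $R\ge2$, $p\ge1$, and
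$$K(r,g):=g\,(2^{r-1}-1)+1 .$$
Thus $K(1,g)=1$ and $K(r+1,g)=2K(r,g)+g-1$.

### 2.1 Domains and losses

Following Zhang et al. (2021), a *domain* $\langle P,c\rangle$ consists of a density $P$ on $\mathbb R^L$ and a target $c$, here with values in $\mathbb R^p$. Its support is $\{x:P(x)>0\}$. For a finite domain set $D$, let $\mathcal X$ be the union of the supports and put
$$S_D(x)=\{c(x):\langle P,c\rangle\in D,\ P(x)>0\}.$$
The *conflict rank* $R(D)$ is the largest $r$ such that $S_D(x)$ has at least $r$ points on a set of positive measure.

**Definition 2.1 (Regular domain set).** $D$ is *regular* if $\mathcal X$ is compact, every nonempty relatively open subset of $\mathcal X$ has positive measure, and $S_D$ is continuous in $d_H$.

For example, any finite family of continuous targets on a common cube is regular. For regular $D$, the inputs with at least $r$ outputs form a relatively open set. Hence $R(D)$ is the maximum size of $S_D(x)$.

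Domains are drawn from a distribution $Q$ that is positive on $D$, and the loss is $\ell(y,y')=\min\{1,|y-y'|\}$. For a model set $H$, the expected LEAF training loss at batch size $n$ and the expected error are
$$er_n(H)=\mathbb E_{\langle P,c\rangle}\,\mathbb E_{x_1,\dots,x_n\sim P}\min_{h\in H}\frac1n\sum_{j=1}^n\ell(h(x_j),c(x_j)),$$
$$er(H)=\mathbb E_{\langle P,c\rangle}\min_{h\in H}\mathbb E_{x\sim P}\,\ell(h(x),c(x)).$$
A minimum of averages is at least the average of the minima, so $er_1\le er_n\le er$. Lower bounds for $er_1$ therefore apply to all these objectives. Upper bounds in terms of conflict rank are possible only for $er_1$.

**Proposition 2.2 (Larger batches).** For every $N\ge2$ there is a regular set of $N$ domains with $p=1$ and conflict rank $2$ such that $er_n(H)=0$, for any $n\ge2$, forces $|H|\ge\log_2N$.

### 2.2 Covers

**Definition 2.3 (Covering number).** A set $H$ of functions $X\to\mathbb R^p$ *covers* a map $S:X\to\mathcal F_R(\mathbb R^p)$ if $S(x)\subseteq\{h(x):h\in H\}$ for every $x$. The least size of a cover by continuous functions is $\kappa(S)$.

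For regular $D$ and continuous models,
$$er_1(H)=0\iff H\text{ covers }S_D.\tag{1}$$
Indeed, zero loss gives the inclusion for almost every input, hence on a dense subset of $\mathcal X$. By continuity it then holds everywhere. The converse is immediate.

## 3 Theoretical analysis

We address three questions. (i) How many continuous models does conflict rank $R$ require? (ii) Does a low-dimensional input space help? (iii) Does a common support help? The proofs are in Appendix A.

**Number of models.** Our main result answers the first question.

**Theorem 3.1 (Exact number of models).**

1. Every regular domain set with outputs in $\mathbb R^p$ and conflict rank $R$ admits $K(R,p)$ continuous models with $er_1=0$. They can be taken Lipschitz if $S_D$ is Lipschitz.
2. There is a regular domain set on a cube, with Lipschitz targets in $\mathbb R^p$ and conflict rank $R$, on which every set of fewer than $K(R,p)$ continuous models has $er_1>0$. For each $\Lambda$, the infimum of $er_1$ over such sets of $\Lambda$-Lipschitz models is positive.

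*Remark.* Consider a hypothesis space with a uniform Lipschitz bound, such as a fixed ReLU architecture with bounded weights. On the domain set of part 2, no learner with $K<K(R,p)$ can drive its error to zero, whatever its batch size and sample size. For outputs in $\mathbb R^3$ and conflict rank $5$, the necessary number of models rises from $5$ to $46$.

The upper bound comes from one list of functions that does not depend on the domains.

**Theorem 3.2 (Universal Lipschitz models).** There are Lipschitz maps $h_1,\dots,h_{K(R,p)}:\mathcal F_R(\mathbb R^p)\to\mathbb R^p$ such that every set $S$ of $r\le R$ points satisfies
$$S\subseteq\{h_k(S):k\le K(r,p)\}.$$

**Input dimension.** A low-dimensional input space reduces the factor $p$ but leaves the exponential term unchanged.

**Theorem 3.3 (Dependence on the input space).** Let $q\ge0$. The maximum of $\kappa(S)$ over compact metric spaces $X$ of covering dimension at most $q$ and continuous maps $S:X\to\mathcal F_R(\mathbb R^p)$ is
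$$\min\{p,q+1\}\,(2^{R-1}-1)+1 .$$

**Common support.** In the synthetic regression task of Zhang et al. (2021), all targets are defined on the same inputs. In that situation the factor $p$ disappears.

**Theorem 3.4 (Common support).** Let $D$ be regular with conflict rank $R$, and suppose that its domains have continuous targets and the same support. Then $2^{R-1}$ continuous models achieve $er_1=0$, whatever the number of domains and the input and output dimensions. This number is necessary for some such $D$ with $L=p=1$.

## 4 Extremal examples

All our examples use the following step. It applies when two opposite outputs can each split into a small copy of a given map $S'$.

**Lemma 4.1 (Splitting).** Let $S$ and $S'$ map metric spaces $X$ and $X'$ to nonempty finite subsets of $\mathbb R^p$. Let $u\mapsto x_u$ be a continuous map $\mathbb S^{g-1}\to X$ with $x_{-u}=x_u$. Suppose that for every $u$ and every $\eta>0$ there are continuous maps $\varphi:X'\to X$, $b:X'\to\mathbb R^p$ and $\lambda:X'\to(0,\infty)$ such that, for all $x\in X'$,

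- $\varphi(x)$ is within $\eta$ of $x_u$, and
- $b(x)+\lambda(x)S'(x)$ is a subset of $S(\varphi(x))$ lying within $\eta$ of $u$.

Then $\kappa(S)\ge2\kappa(S')+g-1$.

Each example starts from $S_1\equiv\{0\}$ and builds a map $S_r$ with at most $r$ values at each input. Induction with the lemma gives $\kappa(S_r)\ge K(r,g)$.

### 4.1 Scalar regression

Let $t(x)=2\min\{x,1-x\}$ on $[0,1]$. For $n\ge1$, let $I_n=\frac12+2^{-n-3}[2,3]$. These intervals are disjoint and converge to $\frac12$.

For a function $f$ vanishing at $0$ and $1$ and an interval $I=[a,a+l]$, let $f^I(x)=l\,f((x-a)/l)$ on $I$ and $f^I=0$ elsewhere. Define $\mathcal C_1=\{0\}$ and
$$\mathcal C_{r+1}=\Big\{t+\sum_{n\text{ even}}f^{I_n}:f\in\mathcal C_r\Big\}\cup\Big\{-t+\sum_{n\text{ odd}}f^{I_n}:f\in\mathcal C_r\Big\}.$$
By induction, $\mathcal C_r$ consists of $2^{r-1}$ functions that are $2(r-1)$-Lipschitz and vanish at $0$ and $1$. At any input, at least one of the two halves of $\mathcal C_{r+1}$ takes a single value. Hence $S_r(x)=\{c(x):c\in\mathcal C_r\}$ has at most $r$ points.

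Lemma 4.1 applies with $g=1$ and $x_{\pm1}=\frac12$. Take $\varphi$ to be the increasing affine map onto $I_n$, for a large $n$ of the appropriate parity. Take $b=\pm t\circ\varphi$, and let $\lambda$ be the length of $I_n$. Thus $\kappa(S_R)\ge2^{R-1}$.

This example also gives an explicit loss bound.

**Proposition 4.2.** Give each target in $\mathcal C_R$ the uniform density on $[0,1]$, and let $Q$ be uniform. If $\Lambda\ge2R$, then every set of fewer than $2^{R-1}$ models that are $\Lambda$-Lipschitz has $er_1\ge(68\Lambda)^{-2(R-1)}$.

### 4.2 Vector outputs on a cube

Let $p\ge2$. For a symmetric $p\times p$ matrix $M$, let $\pm v(M)$ be a unit top eigenvector multiplied by the gap between the two largest eigenvalues. By Weyl's inequality and the Davis–Kahan theorem, the set $\{\pm v(M)\}$ is a Lipschitz function of $M$. It is positively homogeneous of degree one, and it equals $\{\pm u\}$ at $M=uu^\top$ for $u\in\mathbb S^{p-1}$.

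For $w\in\mathbb R^p$ and an input $x$ of $S_r$, define
$$S_{r+1}(M,w,x)=\bigcup_{v=\pm v(M)}\big(v+\theta(v,w,x)\,S_r(x)\big),\qquad
\theta(v,w,x)=\frac{\max\{0,\langle v,w\rangle\}}{\|v\|^2+\|w\|^2+\|x\|^2},$$
with $\theta(0,0,0)=0$. At most one sign gives $\theta>0$, so $S_{r+1}$ has at most $r+1$ points.

Inductively, $\theta(v,w,x)S_r(x)$ is positively homogeneous of degree one and Lipschitz on the unit sphere, so it is Lipschitz. Hence $S_{r+1}$ is also homogeneous and Lipschitz.

Restrict all coordinates to $[-1,1]$. Lemma 4.1 applies with $g=p$, $x_u=(uu^\top,0,0)$ and $\varphi(x)=(uu^\top,\tau u,\tau x)$ for small $\tau>0$, because
$$S_{r+1}(\varphi(x))\supseteq u+\frac{\tau^2}{1+\tau^2+\tau^2\|x\|^2}\,S_r(x).$$
Thus $\kappa(S_R)\ge K(R,p)$.

### 4.3 Low-dimensional inputs

Let $g\le p$. Choose a sequence $(u_n)$ in $\mathbb S^{g-1}$ that has every point of the sphere as a subsequential limit. Let $X_1=\{0\}$ and
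$$X_{r+1}=\{(uu^\top,0,0):u\in\mathbb S^{g-1}\}\ \cup\ \{(u_nu_n^\top,1/n,x/n):n\ge1,\ x\in X_r\}.$$
Let $S_{r+1}$ equal $\{\pm u\}$ at points of the first kind and $\{-u_n\}\cup(u_n+S_r(x)/n)$ at points of the second kind.

Each $X_r$ is compact and each $S_r$ is continuous. The space $X_{r+1}$ is the union of a projective space of dimension $g-1$ and countably many copies of $X_r$. By the countable sum theorem (fact F4 in Appendix A), its dimension is at most $g-1$. Lemma 4.1 applies with $\varphi(x)=(u_nu_n^\top,1/n,x/n)$, where $n$ is large and $u_n$ is close to $u$. Thus $\kappa(S_R)\ge K(R,g)$.

## 5 Limitations and discussion

For continuous models and continuously varying output sets, the bound $K\ge R$ can be raised in the worst case to $p(2^{R-1}-1)+1$. At batch size one it cannot be raised further. Two limitations remain.

**Exact and approximate fitting.** Our thresholds concern zero loss, or vanishing loss under a fixed Lipschitz bound. If the Lipschitz constant may grow without limit, then $R$ continuous models make $er_1$ arbitrarily small, by Lusin's theorem. Proposition 4.2 bounds this trade-off from one side. We do not determine its sharp form, or the Lipschitz constant in Theorem 3.2.

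**Fitting and identification.** A cover reproduces every output, but it need not reproduce a whole domain with a single model. Our upper bounds therefore do not imply that the domains are identified. By Proposition 2.2, no bound in terms of conflict rank could guarantee that.

## Appendix A. Proofs

We use the extension theorems of Tietze and McShane and the following standard facts. A space is $(-1)$-connected if it is nonempty.

- **F1** (Borsuk–Ulam). If a continuous odd map $\mathbb S^{g-1}\to\mathbb R^m$ has no zero, then $m\ge g$.
- **F2** (Kuratowski; see Hu, 1965, Ch. V). Let $M$ be a $(t-1)$-connected compact polyhedron and $Z$ a separable metric space of dimension at most $t$. Every continuous map from a closed subset of $Z$ to $M$ extends to $Z$.
- **F3** (a special case of Smale, 1957). A continuous surjection between compact polyhedra whose fibers are simplices is a weak homotopy equivalence.
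- **F4** (Hurewicz and Wallman, 1941, Chs. III and VI). A separable metric space that is a countable union of closed sets of dimension at most $q$ has dimension at most $q$. A continuous map from a compact metric space of dimension at most $q$ to $\mathbb R^{q+1}$ is a uniform limit of continuous maps with no zero.

### A.1 Proof of Proposition 2.2

Take disjoint open intervals $J_1,\dots,J_N\subset[0,1]$. Let $c_i$ be continuous, positive on $J_i$ and zero elsewhere, with inputs uniform on $[0,1]$. The conflict rank is $2$.

Suppose that $er_n(H)=0$ with $n\ge2$. Then almost every pair of examples from one domain is fitted by a single model. So for almost every $(x_1,\dots,x_N)\in\prod_iJ_i$ and all $i\ne j$, some $h\in H$ has $h(x_i)=c_i(x_i)\ne0$ and $h(x_j)=c_i(x_j)=0$. The $N$ sets $\{h\in H:h(x_i)\neq0\}$ are therefore distinct, and $2^{|H|}\ge N$. ∎

### A.2 Proofs of Lemma 4.1 and Proposition 4.2

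*Proof of Lemma 4.1.* Let $H$ be a cover of $S$ by $K$ continuous functions, and put $H_u=\{h\in H:h(x_u)=u\}$. Fix $u$. For small $\eta$, the models outside $H_u$ stay more than $\eta$ away from $u$ on the $\eta$-ball around $x_u$. Hence the functions $(h\circ\varphi-b)/\lambda$ with $h\in H_u$ cover $S'$. This gives $|H_u|\ge k$, where $k=\kappa(S')\ge1$.

Define
$$a_h(u)=\max\{0,\,1-\|h(x_u)-u\|\},\qquad f(u)=\big(a_h(u)-a_h(-u)\big)_{h\in H}.$$
The map $f$ is continuous and odd. Since $x_{-u}=x_u$, its coordinates equal $1$ on $H_u$ and $-1$ on $H_{-u}$. So $f(u)$ always has at least $2k$ nonzero coordinates. Deleting any fixed $2k-1$ coordinates leaves an odd map with no zero, and F1 gives $K-2k+1\ge g$. ∎

*Proof of Proposition 4.2.* We construct intervals $[0,1]=J_0\supset\dots\supset J_{R-1}$ of lengths $l_j$, discarding models and targets along the way. On $J_j$, the remaining targets will be $b_j+f^{J_j}$ with $f\in\mathcal C_{R-j}$, for some function $b_j$.

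Let $j\le R-2$, and let $m$ be the midpoint of $J_j$. At $m$, the remaining targets take the two values $b_j(m)\pm l_j$. Choose a sign such that at most half of the remaining models lie strictly on that side of $b_j(m)$. Keep only those models and the targets of that sign. Each model discarded at this step is at least $l_j$ away from the kept targets at $m$.

Take the least $n$ of the corresponding parity with $2^{-n-3}\le1/(12\Lambda)$, and let $J_{j+1}$ be the copy of $I_n$ in $J_j$. Then $l_{j+1}\ge l_j/(48\Lambda)$, and $J_{j+1}$ lies within $l_j/(4\Lambda)$ of $m$. Models and targets are $\Lambda$-Lipschitz, so the discarded models stay at least $l_j/2$ away from the kept targets on $J_{j+1}$.

After $R-1$ steps no model remains. On $J_{R-1}$, every model then misses the one remaining target by at least $l_{R-1}$. Therefore
$$er_1\ge2^{1-R}\,l_{R-1}^2\ge2^{1-R}(48\Lambda)^{-2(R-1)}\ge(68\Lambda)^{-2(R-1)}.\qquad∎$$

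### A.3 Proof of Theorem 3.2

Write $K_r=K(r,p)$. We give each point of a set a numbered reserve of models. If the point splits into a small cluster, the cluster repeats the same construction inside that reserve. Deadlines on the model numbers make the reserves for different set sizes compatible.

#### A.3.1 Technical lemmas

**Definition A.1 (Placement).** A *placement* is a matrix with entries in $[0,1]$ in which every row has maximum $1$ and every column has at most one nonzero entry. A row has *deadline* $d$ if it must vanish beyond column $d$.

Columns stand for models. A row with several nonzero entries is being handed from one model to another.

**Lemma A.2 (Connectivity).** Let $t\ge0$, and let $d_1,\dots,d_n\le K$ satisfy $d_j\ge j+t$. The $n\times K$ placements with these deadlines form a $(t-1)$-connected compact polyhedron.

*Proof.* Dividing each row by its sum identifies this space with a polyhedral complex $M_n$. Its cells are products of simplices, indexed by pairwise disjoint nonempty sets $B_j\subseteq[d_j]$. Such a cell has dimension $\sum_j|B_j|-n$.

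We use induction on $n$, where $M_0$ is a point. Forgetting the last row maps $M_n$ onto the subcomplex $M'\subseteq M_{n-1}$ of cells that leave some column of $[d_n]$ unused. The fibers are simplices, so this map is a weak equivalence by F3.

A cell of $M_{n-1}$ of dimension at most $t$ uses at most $n-1+t<d_n$ columns. Hence $M'$ contains the $t$-skeleton of $M_{n-1}$. Since $M_{n-1}$ is $(t-1)$-connected, so are $M'$ and $M_n$. ∎

Let $S\subset\mathbb R^p$ have $s$ points. Call $T\subset S$ *tight* if $2\le|T|<s$ and
$$\operatorname{diam}T\le2^{-s}\operatorname{dist}(T,S\setminus T).$$
Let $z_T$ be the coordinatewise minimum of $T$, and put $S/T=(S\setminus T)\cup\{z_T\}$. The point $z_T$ is within $\operatorname{diam}T$ of each point of $T$, so $S/T$ has $s-|T|+1$ points. We need three properties of tight sets $T,U\subset S$.

**(a)** *$T$ and $U$ are nested or disjoint.* Otherwise take $y\in T\cap U$, $y'\in T\setminus U$ and $y''\in U\setminus T$. Then $|y-y'|\le2^{-s}|y-y''|\le4^{-s}|y-y'|$, which is impossible.

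**(b)** *If $T\subsetneq U$, then $T$ is tight in $U$, the set $U/T$ is tight in $S/T$, and $(S/T)/(U/T)=S/U$.* The first claim is immediate. The point $z_T$ lies in the bounding box of $U$, so $\operatorname{diam}(U/T)\le\operatorname{diam}U$. Replacing $T$ by $z_T$ reduces the distance to $S\setminus U$ by at most $\operatorname{diam}T$, hence by at most half. Since $S/T$ has at most $s-1$ points, the second claim follows. The third holds because taking minima is associative.

**(c)** *If $T\cap U=\emptyset$, then $U$ is tight in $S/T$, and $(S/T)/U=(S/U)/T$.* Indeed, $\operatorname{dist}(U,z_T)\ge\operatorname{dist}(U,T)-\operatorname{diam}T\ge\frac12\operatorname{dist}(U,T)$.

**Lemma A.3 (Compatible reserves).** For every set $S\subset\mathbb R^p$ of $s\le R$ points and every $y\in S$, one can choose a $K_{R-s+1}\times K_R$ matrix $A(S,y)$ so that the following hold.

1. Stacking the matrices $A(S,y)$, $y\in S$, gives a placement.
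2. For $r\le R-s+1$, the first $K_r$ rows of $A(S,y)$ vanish beyond column $K_{r+s-1}$.
3. For fixed $s$, the matrix $A(S,y)$ is continuous in $(S,y)$ and invariant under translations and positive dilations.
4. If $T$ is tight in $S$, then for $j\le K_{R-s+1}$,
$$A(S,y)_{jk}=\begin{cases}\sum_l A(T,y)_{jl}\,A(S/T,z_T)_{lk},&y\in T,\\[2pt] A(S/T,y)_{jk},&y\notin T.\end{cases}\tag{2}$$

*Proof.* We use induction on $s$. For $s=1$, take the identity matrix. Now let $s\ge2$.

*Step 1: formula (2) satisfies properties 1–3.* Let $T$ be tight with $b$ points, so that $S/T$ has $s'=s-b+1$ points. Both $b$ and $s'$ are less than $s$.

Take $j\le K_r$ with $r\le R-s+1$, and let $y\in T$. By property 2 for $T$, only indices $l\le K_{r+b-1}$ contribute to the sum. These are valid rows of $A(S/T,z_T)$, because $r+b-1\le R-s'+1$. By property 2 for $S/T$, they vanish beyond column $K_{r+b-1+s'-1}=K_{r+s-1}$. For $y\notin T$, the deadline holds because $s'\le s$. This proves property 2.

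Column $k$ of the placement of $S/T$ has at most one nonzero entry. If that entry is in row $l$ of $A(S/T,z_T)$, then column $l$ of the placement of $T$ also has at most one nonzero entry. So each sum in (2) has at most one nonzero term, and each resulting column has at most one nonzero entry. Each resulting row contains a $1$, because the rows of both factors do. This proves property 1. Property 3 is inherited from the factors.

*Step 2: different tight sets give the same matrices.* By (a) there are two cases. Suppose that $T\subsetneq U$. By (b), we can expand either version of (2) once more, using the induction hypothesis. Both versions become the first $K_{R-s+1}$ rows of
$$\begin{cases}A(T,y)\,A(U/T,z_T)\,A(S/U,z_U),&y\in T,\\ A(U/T,y)\,A(S/U,z_U),&y\in U\setminus T,\\ A(S/U,y),&y\notin U.\end{cases}$$
As in Step 1, these products involve only rows that are defined.

Suppose instead that $T$ and $U$ are disjoint, and put $W=(S/T)/U$. By (c), both versions become $A(T,y)A(W,z_T)$ for $y\in T$, $A(U,y)A(W,z_U)$ for $y\in U$, and $A(W,y)$ otherwise.

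*Step 3: extension to all sets of size $s$.* Let $Z$ be the space of ordered $s$-tuples of distinct points with $\sum_i y_i=0$ and $\sum_i\|y_i\|^2=1$. It is a manifold of dimension $t=p(s-1)-1$, on which permutations act freely. Let $M$ be the space of stacked placements satisfying property 2. Permutations act on $M$ by permuting its $s$ blocks.

Steps 1 and 2 define a continuous equivariant map to $M$ on the closed set of tuples that have a tight subset. It remains to extend this map equivariantly to $Z$.

Order the rows by deadline. There are $sK_r$ rows with deadline at most $K_{r+s-1}$, and
$$K_{r+s-1}-sK_r=p\,2^{r-1}(2^{s-1}-s)+(p-1)(s-1)\ \ge\ (s-2)+(p-1)(s-1)=t.\tag{3}$$
Here we used $2^{s-1}\ge2s-2$. By Lemma A.2, $M$ is $(t-1)$-connected.

Choose compact sets $C_1,C_2,\ldots\subseteq Z$, each disjoint from its images under nontrivial permutations, whose images under all permutations form a locally finite cover of $Z$. For each $i$ in turn, extend the map over $C_i$ by F2, and then over the images of $C_i$ by equivariance. By local finiteness, the resulting map is continuous on $Z$. ∎

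**Lemma A.4 (Uniform continuity).** Let $Z_n=\{z_{n,1},\dots,z_{n,s}\}$ and $Z'_n=\{z'_{n,1},\dots,z'_{n,s}\}$, with $s\le R$. Suppose that the pairwise distances within each set are bounded below by a positive constant, and that $|z_{n,i}-z'_{n,i}|\to0$ for all $i$. Then $A(Z_n,z_{n,i})-A(Z'_n,z'_{n,i})\to0$ for all $i$.

*Proof.* We use induction on $s$, the case $s=1$ being trivial. It suffices to prove the claim along some subsequence of any given subsequence.

Translate both sets by $-z_{n,1}$ and divide by $\operatorname{diam}Z_n$. Along a subsequence, both normalized tuples converge to the same limit. If the limit points are distinct, the claim follows from property 3.

Otherwise, take a maximal group of at least two indices with the same limit point. This group is proper, since the limit has diameter $1$. For large $n$ it defines tight sets $T_n\subset Z_n$ and $T'_n\subset Z'_n$. At the original scale, the pairs $(T_n,T'_n)$ and $(Z_n/T_n,Z'_n/T'_n)$ satisfy the hypotheses with fewer points. The claim follows from (2). ∎

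#### A.3.2 Construction of the models

For $k\le K_R$, define
$$\Gamma_k=\{(S,y):S\in\mathcal F_R(\mathbb R^p),\ y\in S,\ A(S,y)_{1k}=1\}.$$
If $S$ has $r$ points, properties 1 and 2 put each pair $(S,y)$ in some $\Gamma_k$ with $k\le K_r$. We claim that there is a constant $C$ such that
$$(S,y),(S',y')\in\Gamma_k\ \Longrightarrow\ |y-y'|\le C\,d_H(S,S').\tag{4}$$
Given (4), each $\Gamma_k$ is the graph of a Lipschitz function on a subset of $\mathcal F_R(\mathbb R^p)$. Extending it coordinatewise by McShane's theorem gives $h_k$ and proves the theorem.

Suppose that (4) fails for some $k$. After dilation, there are pairs $(S_n,y_n),(S'_n,y'_n)\in\Gamma_k$ with $|y_n-y'_n|=1$ and $d_H(S_n,S'_n)\to0$. Label the points of $S_n$ and $S'_n$. Pass to a subsequence on which the set sizes and the labels of $y_n,y'_n$ are constant, and all distances between labeled points converge in $[0,\infty]$.

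Group together the points whose distance tends to $0$. Every group meets both $S_n$ and $S'_n$, and $y_n$ and $y'_n$ belong to different groups. For large $n$, each group with at least two points in $S_n$ is tight there, and it stays tight when other groups are collapsed. The same holds in $S'_n$. Collapsing the groups one at a time gives sets $Z_n$ and $Z'_n$, with one point per group, that satisfy the hypotheses of Lemma A.4.

By (2), if column $k$ of a point's matrix contains a $1$, then so does column $k$ of the matrix of its image after a collapse. Let $i\ne i'$ be the groups of $y_n$ and $y'_n$. Then column $k$ contains a $1$ both in $A(Z_n,z_{n,i})$ and in $A(Z'_n,z'_{n,i'})$. By Lemma A.4, column $k$ of $A(Z_n,z_{n,i'})$ is nonzero for large $n$. This contradicts property 1 for $Z_n$. ∎

### A.4 Proof of Theorem 3.1

*Part 1.* The functions $h_k\circ S_D$, with $h_k$ from Theorem 3.2, cover $S_D$. They are continuous, and they are Lipschitz when $S_D$ is. Now apply (1).

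*Part 2.* Let $S=S_R$ be the Lipschitz map of Section 4.2, or of Section 4.1 when $p=1$. It is defined on a cube and satisfies $\kappa(S)\ge K(R,p)$. For $k\le K(R,p)$, put
$$c_k=h_k\circ S,\qquad X_k=\{x:c_k(x)\in S(x)\}.$$
Each closed set $X_k$ has positive measure. Otherwise the other $K(R,p)-1$ functions would cover $S$ almost everywhere, and hence everywhere by continuity.

Let $D$ consist of the targets $c_k$ with uniform densities on the sets $X_k$. Then $S_D=S$, so $D$ is regular. Its conflict rank is at most $R$. It cannot be smaller, since then $K(R-1,p)$ continuous functions would cover $S$. By (1), fewer than $K(R,p)$ continuous models have $er_1>0$.

Finally, suppose that a sequence of sets of $K<K(R,p)$ models, all $\Lambda$-Lipschitz, has $er_1\to0$. By the Arzelà–Ascoli theorem, along a subsequence each model either converges uniformly or tends uniformly to infinity. Models of the second kind eventually have loss $1$ on every example. The limits of the models of the first kind therefore have $er_1=0$, a contradiction. ∎

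### A.5 Proof of Theorem 3.3

Section 4.3 with $g=\min\{p,q+1\}$ gives the lower bound, and Theorem 3.2 gives $\kappa(S)\le K(R,p)$. It remains to show that $\kappa(S)\le K(R,q+1)$.

The set $E=\{(x,y):y\in S(x)\}$ is compact. We first find a continuous map $f:E\to\mathbb R^{q+1}$ that is injective on each fiber $\{x\}\times S(x)$.

The inputs at which $S$ has exactly $s$ points form a locally closed set. On it, $S$ splits locally into $s$ continuous branches with disjoint graphs. Hence $X$ is a countable union of compact sets $C$, over each of which $S$ splits in this way.

Fix such a set $C$ and two of its branches $\sigma,\sigma'$. The condition
$$f(x,\sigma(x))-f(x,\sigma'(x))\ne0\quad\text{for all }x\in C$$
defines an open subset of the Banach space of continuous maps $E\to\mathbb R^{q+1}$. This subset is also dense. By F4, an arbitrarily small correction removes all zeros of the difference. Place that correction on the graph of $\sigma$, place zero on the graph of $\sigma'$, and extend to $E$ with the same bound by Tietze's theorem. Baire's theorem now gives a map $f$ that satisfies all these countably many conditions.

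The map $\tilde S(x)=f(\{x\}\times S(x))$ is continuous with values in $\mathcal F_R(\mathbb R^{q+1})$. By Theorem 3.2, it has a continuous cover $\tilde h_1,\dots,\tilde h_{K(R,q+1)}$. The compact sets
$$\{(x,y)\in E:f(x,y)=\tilde h_k(x)\}$$
cover $E$, and each projects injectively to $X$. Each is therefore the graph of a continuous function on a closed subset of $X$. The Tietze extensions of these functions cover $S$. ∎

### A.6 Proof of Theorem 3.4

Section 4.1 gives the lower bound. For the upper bound, we repeat Lemma A.3 with $K_r=2^{r-1}$, replacing subsets of $\mathbb R^p$ by *linearly ordered finite ultrametric spaces*. There are three changes.

First, property 3 now asks for continuity in the distances and invariance under scaling and order-preserving isometries.

Second, tightness is defined as before, but $z_T$ is the first point of $T$. Thus $S/T$ is an ordered subspace of $S$. Property (a) holds in any metric space, and (b) and (c) are immediate because a collapse only deletes points. Steps 1 and 2 are unchanged.

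Third, in Step 3, $Z$ is the space of ultrametrics of diameter $1$ on the ordered set $[s]$, and no equivariance is required. An ultrametric on $s$ points takes at most $s-1$ nonzero values. So $Z$ lies in a finite union of affine spaces of dimension at most $s-2$. By (3) with $p=1$, the space $M$ is $(s-3)$-connected, and F2 gives the extension.

Now let $c_1,\dots,c_N$ be the targets. Order the points of $S_D(x)$ by the least index of a target that attains them. Give $S_D(x)$ the single-linkage ultrametric
$$d_x\big(c_i(x),c_j(x)\big)=\min_{i=i_0,\dots,i_m=j}\ \max_{1\le a\le m}\,|c_{i_a}(x)-c_{i_{a-1}}(x)| .$$
For fixed $i$ and $j$, this distance is continuous in $x$. Let $A(x,y)$ be the matrix of the point $y$ in this ordered space. For $k\le2^{R-1}$, put
$$\Gamma_k=\{(x,y):y\in S_D(x),\ A(x,y)_{1k}=1\}.$$
These sets cover the graph of $S_D$.

Suppose that $(x_n,y_n)\in\Gamma_k$ converges to $(x,y)$ and that $S_D(x)$ has at least two points. Group the values $c_i(x_n)$ according to their limits $c_i(x)$. For large $n$, the groups with more than one point are tight and can be collapsed in turn. Each group leaves the value of its least index. The collapsed spaces therefore have the same order as $S_D(x)$, and their distances converge to $d_x$. By (2) and continuity, column $k$ of $A(x,y)$ contains a $1$. By property 1, at most one $y\in S_D(x)$ has this property.

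The closure of $\Gamma_k$ is thus a compact set with at most one point over each input. It is the graph of a continuous function on a closed set. The Tietze extensions of these $2^{R-1}$ functions cover $S_D$, and (1) gives $er_1=0$. ∎
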